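# The Expressive Power of Stable Limit Datalog Programs over Ordered Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit Datalog extends negation-free Datalog with integer arithmetic, and its stable fragment was designed to make bottom-up evaluation fast. We ask which queries survive this restriction. We consider Boolean queries over ordered datasets with $n$ objects whose numbers, if any, are $n$-bit limit values. Stable programs whose evaluation takes polynomially many steps turn out to express exactly the queries with uniform polynomial-size monotone real circuits whose gates are efficiently computable. The same class is defined by limit-linear programs that converge in polynomially many steps, and by type-consistent programs with one extra rule. It omits a polynomial-time query that a limit-linear program can express. The bound on the number of steps is essential: under the original 2017 definition, stable programs express all monotone coNP queries. We give an additional condition that restores tractability. Our main tool is that every efficiently computable monotone function of a fixed number of $B$-bit integers has a $(\min,\max,+)$ circuit of size polynomial in $B$.

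## 1 Introduction

Recursive queries about costs, counts or scores need arithmetic, but Datalog with unrestricted integer arithmetic is undecidable [Dantsin et al., 2001]. Kaminski et al. [2017] proposed *limit programs*, in which a derived numeric predicate retains only its best value for each tuple of objects. For *limit-linear* programs, entailment is coNP-complete in data complexity. *Stability* is a semantic condition intended to ensure that bottom-up evaluation, accelerated by a test for divergence, stops after polynomially many steps. It is undecidable, and *type consistency* is a syntactic condition that implies it.

The adequacy of stability was argued through examples, which leaves the question of what it costs. Suppose that a program is not stable, but converges quickly. Can it be rewritten into a stable one? What if we know only that its query is computable in polynomial time?

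Subsequent work added negation [Kaminski et al., 2018; 2022]. With negated input predicates, limit-linear programs capture coNP over ordered datasets [Kaminski et al., 2022; Berent et al., 2022]. Our question disappears in that setting, since Datalog with such negation already captures PTime on ordered datasets without numbers. Without negation, plain Datalog is limited by lower bounds for monotone Boolean circuits [Afrati et al., 1995]. That argument does not apply directly to limit programs, where one fact can take exponentially many values. We know of no characterisation of the negation-free fragments.

We answer both questions for Boolean queries over ordered datasets with $n$ objects and $n$-bit limit values. The first answer is positive. Every limit-linear program that converges in polynomially many steps is equivalent to a stable program that does so too. Moreover, all rules of the new program are type-consistent except for one, which has the following form (object arguments are omitted, and all predicates are $\max$).

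$$A(m)\land A(k)\land B(m')\land B(k')\land(k\le k')\to C(m+m'+k)\tag{1}$$

From limit values $a$ and $b$, this rule derives $a+b+\min(a,b)$. The queries obtained in this way are exactly those computed by an effective, uniform version of the monotone real circuits of Pudlák [1997]. His lower bound then gives a negative answer to the second question: some polynomial-time query is expressible, but only by programs whose evaluation takes exponentially many steps.

We also find that the 2017 definition of stability does not by itself bound the number of steps. Under that definition, stable programs express all monotone coNP queries, so the original tractability theorem fails as stated unless $\mathrm P=\mathrm{NP}$. We identify the missing hypothesis, which type-consistent rules and rule (1) satisfy.

These results rest on a theorem about circuits. Hrubeš and Pudlák [2018] showed that monotone real circuits need only addition and arbitrary unary monotone gates. We show that efficiently computable monotone gates of bounded fan-in need only $\min$, $\max$, addition and constants. Complete proofs are in the appendix.

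## 2 Preliminaries

We use the syntax of Kaminski et al. [2017] and restate their semantic notions in vector form. We write $[N]$ for $\{0,\dots,N-1\}$, and *monotone* means nondecreasing.

**States.** The *nodes* of a semi-ground limit-linear program are its ground non-limit atoms and the pairs of a limit predicate and an object tuple occurring in it. A *state* (or pseudo-interpretation) $x$ gives each node $v$ a value $x_v\in\mathbb Z\cup\{\pm\infty\}$. A node without a fact has value $-\infty$, and a true non-limit atom has value $0$. Any other node has its limit value, negated for $\min$ predicates, or $\infty$ if it is unbounded.

A rule $r$ defines a monotone function $f_r(x)$, the best value that $r$ derives for its head node. This is $-\infty$ if $r$ is not applicable. Facts count as rules. Let $T(x)_v$ be the maximum of $f_r(x)$ over the rules with head node $v$. The least fixpoint $x^*$ of $T$ determines entailment. The *naïve iteration* starts with all values $-\infty$ and sets $x^{t+1}=T(x^t)$. It *converges in $t$ steps* if $x^t=x^*$.

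**Stability.** A limit body atom of $r$, and its node, are *marked* in $r$ if the atom's numeric variable occurs in the head. The graph $G_x$ is defined on the limit nodes with value above $-\infty$. It has an edge $(u,v)$ if $u$ is marked in an applicable rule $r$ with head node $v$. The weight $\mu_x(u,v)$ is the maximum of $f_r(x)-x_u$ over these rules, where the difference is read as $f_r(x)$ if $x_u=\infty$. The program is *stable* if, for each state $x$ and each edge $(u,v)$ of $G_x$,

- (S1) $x\le x'$ implies $\mu_x(u,v)\le\mu_{x'}(u,v)$, and
- (S2) $x_u=\infty$ implies $\mu_x(u,v)=\infty$.

Let $\mathrm{Acc}(x)$ be obtained from $x$ by assigning $\infty$ to every node on a closed walk of positive weight in $G_x$. Algorithm 1 of Kaminski et al. [2017] performs the *accelerated iteration* $x^{t+1}=T(\mathrm{Acc}(x^t))$.

A rule over $\max$ predicates is *type-consistent* if variables have positive coefficients in the head and on the greater side of each comparison, and negative coefficients on the smaller side. Signs are reversed for $\min$ predicates. Whenever such a rule is applicable, $f_r(x)=c_0+\sum_i c_ix_{u_i}$, where the $u_i$ are its marked nodes and the $c_i$ are positive integers.

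**Queries.** Fix a nonempty finite *schema* of object predicates and $\max$ predicates. An *ordered dataset of size* $n\ge2$ lists its $n$ objects using facts over $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$. Its other facts are over the schema, with at most one per node and with all numbers in $[2^n]$. We encode it as a vector $d$ with an entry for each schema predicate and object tuple. The entry is $0$ if there is no fact, $1$ for an object fact, and $k+1$ for a limit fact with value $k$.

A *query* $q$ is a family of $0/1$-valued functions $q_n$ on these vectors. It is *monotone* if each $q_n$ is. We consider programs $\mathcal P$ that mention no objects and have no schema or order predicates in heads. Such a program *expresses* $q$ if, for each ordered dataset $\mathcal D$, we have $\mathcal P\cup\mathcal D\models\mathit{goal}$ exactly when $q_n(d)=1$. Properties such as stability are required of the semi-grounding of $\mathcal P\cup\mathcal D$ for every $\mathcal D$. An iteration *converges polynomially* if it converges in $n^{O(1)}$ steps on all ordered datasets of size $n$.

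**Circuits.** A *monotone real circuit* has gates computing arbitrary monotone real functions of at most two arguments [Pudlák, 1997]. A *tropical circuit* is one that uses only $\min$, $\max$, $+$ and integer constants, written in binary. Arbitrary gates can hide exponentially large tables [Rosenbloom, 1997], so a comparison with programs calls for an effective version.

**Definition 1.** In a *numeric circuit* of width $B$ and fan-in $k$, each gate computes a monotone function from $[2^B]^j$ to $[2^B]$ for some $j\le k$. The function is specified by a Boolean circuit, which may use negation, acting on binary representations. The size of the numeric circuit includes $B$ and these specifications. A query $q$ has *uniform numeric circuits* if, for some fixed $k$, a numeric circuit of fan-in $k$ for $q_n$ can be constructed in time polynomial in $n$.

Circuits are acyclic unless we say otherwise.

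## 3 Stability and Convergence

Kaminski et al. [2017] state that the accelerated iteration of a semi-ground stable program $\mathcal P$ stops within $8|\mathcal P|^6$ steps. Their proof assumes that the value of an applicable rule can grow only if the value of a marked node grows. Comparisons can violate this assumption.

**Example 2.** Let $W$ and $C$ be $\max$ predicates and let $N>0$. Consider the facts $W(N)$ and $C(0)$ and the rule

$$W(m)\land W(m')\land C(k)\land(m'\le k)\to C(m+m'+1-N).$$

The only possible edge is $(W,C)$. Its weight is $\min(x_W,x_C)+1-N$, or $\infty$ if $x_W=\infty$. The program is therefore stable, and no node is ever accelerated. However, the value of $C$ rises from $0$ to $N+1$ in unit steps.

We therefore make the assumption explicit.

**Definition 3.** A semi-ground rule $r$ is *transparent* if $f_r(x)=f_r(x')$ whenever $r$ is applicable to both states and they agree on the nodes marked in $r$. A program is transparent if all its semi-ground rules are.

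**Lemma 4.** *The accelerated iteration of a semi-ground stable program never exceeds $x^*$. If the program is also transparent and has at most $N$ nodes and $N$ rules, the iteration converges in $O(N^2)$ steps.*

Type-consistent rules are transparent, so their tractability is unaffected. Our statements about stability concern the 2017 definition only. To our knowledge, the journal version [Kaminski et al., 2022] reformulates it so as to follow dependencies through comparisons. We assert no error in that version, and claim no priority for the repair.

## 4 Tropical Circuits for Monotone Functions

Tropical circuits have neither subtraction nor rounding. On a bounded number of integer arguments, they can nevertheless compute every efficiently computable monotone function.

**Theorem 5.** *Fix $k$. Given a Boolean circuit for a monotone function $\varphi:[2^B]^k\to[2^B]$, one can construct in polynomial time a tropical circuit that agrees with $\varphi$ on $[2^B]^k$.*

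For example, products and integer square roots of $B$-bit numbers have tropical circuits of size $B^{O(1)}$. The first step of the proof is rounding.

**Lemma 6.** *For $b\ge1$, the function $\lfloor y/2\rfloor$ on the integers $0\le y\le2^b$ has a tropical circuit with $O(b)$ gates and $O(b)$-bit constants.*

Sorting two wires preserves their sum and folds their difference. Repeated folding, familiar from the tent maps of Telgarsky [2016], distributes the sum evenly between the wires.

The second step permits arbitrary dependence on one argument, the *key*, provided that the key is retained in the leading digits of the result.

**Lemma 7.** *Fix $k\ge0$. Let $\varphi:[2^a]\times[2^B]^k\to[2^b]$ be given by a Boolean circuit, and let $\varphi(t,\mathbf y)$ be monotone in $\mathbf y$ for each $t$. A tropical circuit for $2^bt+\varphi(t,\mathbf y)$ can be constructed in polynomial time.*

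A bit $\beta$ is represented by $2t+\beta$. Negated bits of $t$ are available in this representation, much as pseudo-complements are for slice functions [Berkowitz, 1982]. The remaining arguments are removed one at a time, adapting the digit-by-digit reduction of fan-in due to Hrubeš and Pudlák [2018].

## 5 Expressive Power: Unrestricted Convergence

Circuits can be evaluated by a $\max$ predicate $\mathit{val}$, with gates named by tuples of objects. In the following rules, $c\in\{-1,0,1\}$, while $R$ and $S$ range over the object and $\max$ predicates of the schema, respectively.

$$
\begin{aligned}
\mathit{const}_c(\mathbf g)&\to\mathit{val}(\mathbf g,c)\\
\mathit{in}_R(\mathbf g,\mathbf y)\land R(\mathbf y)&\to\mathit{val}(\mathbf g,1)\\
\mathit{in}_S(\mathbf g,\mathbf y)\land S(\mathbf y,m)&\to\mathit{val}(\mathbf g,m+1)\\
\mathit{arg}(\mathbf g,\mathbf h)\land\mathit{val}(\mathbf h,m)&\to\mathit{val}(\mathbf g,m)\\
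\mathit{sum}(\mathbf g,\mathbf h,\mathbf h')\land\mathit{val}(\mathbf h,m)\land\mathit{val}(\mathbf h',m')&\to\mathit{val}(\mathbf g,m+m')\\
\mathit{out}(\mathbf g)\land\mathit{val}(\mathbf g,m)\land(1\le m)&\to\mathit{goal}
\end{aligned}\tag{2}
$$

These rules are type-consistent. The obvious rule for $\min$ is not stable, so we use two substitutes:

$$\mathrm{mix}(a,b)=a+b+\min(a,b),\qquad \mathrm{cap}(w,a,b)=w+\min(w,a,b).$$

They are computed by rule (3), which is rule (1) with object arguments, and by rule (4), which exploits Example 2.

$$
\begin{aligned}
&\mathit{mix}(\mathbf g,\mathbf h,\mathbf h')\land\mathit{val}(\mathbf h,m)\land\mathit{val}(\mathbf h,k)\land\mathit{val}(\mathbf h',m')\land\mathit{val}(\mathbf h',k')\\
&\qquad\land(k\le k')\to\mathit{val}(\mathbf g,m+m'+k)
\end{aligned}\tag{3}
$$

$$
\begin{aligned}
&\mathit{cap}(\mathbf g,\mathbf w,\mathbf h,\mathbf h')\land\mathit{val}(\mathbf w,m)\land\mathit{val}(\mathbf w,m')\land\mathit{val}(\mathbf h,k)\land\mathit{val}(\mathbf h',k')\\
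&\qquad\land(m'\le k)\land(m'\le k')\to\mathit{val}(\mathbf g,m+m')
\end{aligned}\tag{4}
$$

The values in a cyclic circuit are the least solution of its gate equations over $\mathbb Z\cup\{\pm\infty\}$. Here a gate other than $\max$ returns $-\infty$ if some argument is $-\infty$.

**Lemma 8.** *Consider a family of possibly cyclic circuits, constructible in time polynomial in $n$, with inputs $d$, integer constants, and gates $\max$, $+$, $\mathrm{mix}$ and $\mathrm{cap}$. Some stable program expresses the query 'the output is at least $1$'. If there are no $\mathrm{cap}$ gates, this program consists of type-consistent rules and rule (3). If the circuits are acyclic, its naïve iteration converges polynomially.*

**Theorem 9.** *The following are equivalent for a query $q$ over ordered datasets:*

1. *$q$ is monotone and in coNP;*
2. *$q$ is expressed by a limit-linear program;*
3. *$q$ is expressed by a stable program.*

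*In particular, entailment for stable programs, as defined in 2017, is coNP-complete in data complexity.*

As in the hardness proof of Kaminski et al. [2017], a counter runs through candidate certificates. Following the treatment of monotone NP by Grigni and Sipser [1992], a certificate describes a rejected input that dominates the actual one. Theorem 5 supplies the circuit that advances the counter.

## 6 Expressive Power: Polynomial Convergence

### 6.1 The Characterisation

We can now state our main result.

**Theorem 10.** *The following are equivalent for a query $q$ over ordered datasets:*

- *(a) $q$ is expressed by a stable program whose accelerated iteration converges polynomially;*
- *(b) $q$ is expressed by a limit-linear program whose naïve iteration converges polynomially;*
- *(c) $q$ is expressed by a transparent stable program;*
- *(d) $q$ is expressed by a program consisting of type-consistent rules and rule (3);*
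- *(e) $q$ has uniform numeric circuits.*

Condition (d) is a decidable syntax for the three semantic classes (a)–(c). Condition (a) shows that the result does not depend on our choice of repair: no subclass of stable programs on which the accelerated iteration converges polynomially can express more.

The passage from programs to circuits unrolls the iteration.

**Lemma 11.** *For each limit-linear program there is a constant $k$ with the following property. In time polynomial in $n+t$, one can construct a numeric circuit of fan-in $k$ that decides, from $d$, whether $\mathit{goal}$ holds after $t$ steps of the naïve iteration. For stable programs, the same holds for the accelerated iteration.*

Edge weights are differences, so the divergence test appears nonmonotone. Condition (S1) is what allows us to implement it with monotone gates.

In the other direction, Theorem 5 leaves only the $\min$ gates to be eliminated.

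**Lemma 12.** *Given a tropical circuit that computes $q_n$, one can construct in polynomial time a circuit over $\max$, $+$, $\mathrm{mix}$ and integer constants whose output is at least $1$ exactly when $q_n(d)=1$.*

Intuitively, $\mathrm{mix}(a,b)/3$ is one step of a random walk that prefers the smaller value with probability $2/3$. A long walk approximates the minimum with exponentially small error.

**Example 13.** Let a $\max$ predicate assign gains to the edges of a graph. We ask whether some walk with at most $n$ edges leads from the first object to the last and has a product of gains of at least $2^n$. The natural rule multiplies two limit variables, so it is not even limit-linear. The Bellman–Ford recurrence, however, is a numeric circuit of width $O(n^2)$. By Theorem 10, a transparent stable program expresses the query.

### 6.2 A Tractable Query That Converges Slowly

Theorem 9 covers every monotone polynomial-time query, whereas Theorem 10 does not. The separation needs no complexity assumption.

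**Theorem 14.** *There is a monotone polynomial-time query $q$ on ordered graphs that is expressed by a limit-linear program but satisfies none of (a)–(e). For each limit-linear program expressing $q$, the naïve iteration needs $2^{\Omega((n/\log n)^{1/3})}$ steps in the worst case. So does the accelerated iteration of each stable program expressing $q$.*

The query is due to Tardos [1988]. More generally, the proof transfers any superpolynomial lower bound for monotone real circuits to the number of evaluation steps.

## 7 Conclusion and Future Work

For Boolean queries over ordered datasets with $n$-bit limit values, stable programs can simulate all limit-linear programs that converge polynomially, and one rule beyond type consistency suffices. Polynomial convergence is itself strictly more restrictive than polynomial time.

Our simulation uses the order to build circuits, and it requires enough objects to index the bits of the input numbers. We have not characterised queries over unordered datasets or over datasets with ordinary numeric facts. Our programs also have large arity, and it would be useful to know how far this can be reduced.

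## References

[Afrati et al., 1995] F. Afrati, S. Cosmadakis, and M. Yannakakis. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.*, 51(2), 1995.

[Berent et al., 2022] L. Berent, M. Nissl, and E. Sallinger. Complexity of arithmetic in warded Datalog±. arXiv:2202.05086, 2022.

[Berkowitz, 1982] S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[Dantsin et al., 2001] E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.*, 33(3), 2001.

[Grigni and Sipser, 1992] M. Grigni and M. Sipser. Monotone complexity. In *Boolean Function Complexity*. Cambridge University Press, 1992.

[Hrubeš and Pudlák, 2018] P. Hrubeš and P. Pudlák. A note on monotone real circuits. *Inf. Process. Lett.*, 131, 2018.

[Kaminski et al., 2017] M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. In *IJCAI*, 2017. arXiv:1705.06927.

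[Kaminski et al., 2018] M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Stratified negation in limit Datalog programs. In *IJCAI*, 2018. arXiv:1804.09473.

[Kaminski et al., 2022] M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, and I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM*, 69(1), 2022.

[Pudlák, 1997] P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symb. Log.*, 62(3), 1997.

[Rosenbloom, 1997] A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Inf. Process. Lett.*, 61(3), 1997.

[Schrijver, 1986] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[Tardos, 1988] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica*, 8(1), 1988.

[Telgarsky, 2016] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

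## A Proofs for Section 3

**Proof of Lemma 4.** Edges persist when a state increases, so $\mathrm{Acc}$ is monotone by (S1).

Consider a positive closed walk in $G_{x^*}$. If all its nodes had finite values, then $x^*_v\ge x^*_u+\mu_{x^*}(u,v)$ would hold on each edge, and summing would give a contradiction. Hence one node has value $\infty$, and by (S2) all do. Thus $\mathrm{Acc}(x^*)=x^*$, and $x^t\le x^*$ follows by induction.

The iterates increase because $T\circ\mathrm{Acc}$ is monotone. Each node on a positive closed walk in $G_{x^t}$ has a predecessor on that walk, so by (S2) it has value $\infty$ in $T(\mathrm{Acc}(x^t))$. Therefore

$$x^t\le\mathrm{Acc}(x^t)\le x^{t+1}.\tag{5}$$

In particular, $x^{t+1}=x^t$ implies $T(x^t)=x^t$, and so $x^t=x^*$.

Now let the program be transparent. The *status* of $x$ records, for each $x_v$ and each $f_r(x)$, whether it is $-\infty$, finite or $\infty$. It changes at most $4N$ times during the iteration. It thus suffices to show that consecutive iterates $y^0,\dots,y^{N+1}$ of equal status satisfy $y^{N+1}=y^N$. By (5), we have $\mathrm{Acc}(y^t)=y^t$ and $y^{t+1}=T(y^t)$ for $t\le N$.

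Suppose that $y^t_v>y^{t-1}_v$ for some $t\ge2$. Both values are finite, and some rule $r$ with head node $v$ satisfies

$$y^t_v=f_r(y^{t-1})>y^{t-1}_v\ge f_r(y^{t-2})>-\infty.$$

By transparency, some node $u$ marked in $r$ has $y^{t-1}_u>y^{t-2}_u$. By (S1), $y^t_v-y^{t-1}_u\le\mu_{y^N}(u,v)$.

If $y^{N+1}\ne y^N$, repeating this argument yields a walk $v_1,\dots,v_{N+1}$ in $G_{y^N}$ in which $v_t$ increases at step $t$. Some node $v$ equals both $v_s$ and $v_t$ with $s<t$. The closed walk between these positions has weight at least $y^t_v-y^s_v>0$. Since $y^N_v$ is finite, this contradicts $\mathrm{Acc}(y^N)=y^N$. ∎

## B Proofs for Section 4

**Proof of Lemma 6.** Start with $(u,v)=(y,0)$. For $i=b-1,\dots,0$, replace $(u,v)$ with

$$\bigl(\max(u,v+2^i),\ \min(u,v+2^i)\bigr).$$

If $0\le u-v\le2^{i+1}$ before this step, the new difference is $|u-v-2^i|\le2^i$. The sum grows by $2^i$. At the end, therefore, $u-v\in\{0,1\}$ and $u+v=y+2^b-1$. Hence $u-2^{b-1}=\lfloor y/2\rfloor$. ∎

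Consequently, $\lceil y/2\rceil=\lfloor(y+1)/2\rfloor$ and $\lfloor y/2^j\rfloor$ also have tropical circuits of size polynomial in $b$ and $j$.

**Proof of Lemma 7.** We use induction on $k$. For each $k$, we first treat $b=1$ and then arbitrary $b$.

*Case $k=0$, $b=1$.* Put $t_i=\lfloor t/2^i\rfloor$ and $c_i=t-t_i$. Since $c_i=\sum_{l<i}\lceil t_l/2\rceil$, both have small tropical circuits. The $i$-th bit of $t$ is $\beta_i=t_i-2t_{i+1}$, and

$$2t+\beta_i=2c_{i+1}+t_i,\qquad 2t+(1-\beta_i)=t+c_i+2t_{i+1}+1.$$

The right-hand sides use only addition. Move all negations in the circuit for $\varphi$ to its inputs, which at most doubles its size. Replace each literal or constant $\beta$ by $2t+\beta$, each conjunction by $\min$, and each disjunction by $\max$. A gate with Boolean value $\beta$ then has value $2t+\beta$, so the output is $2t+\varphi(t)$.

*Case $k\ge1$, $b=1$.* Write $\mathbf y=(\mathbf y',z)$. Let $\theta(t,\mathbf y')$ be the number of $z\in[2^B]$ with $\varphi(t,\mathbf y',z)=1$. These $z$ form a final segment of $[2^B]$. Hence binary search gives a Boolean circuit for $\theta$ using $O(B)$ copies of the circuit for $\varphi$, and

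$$\varphi(t,\mathbf y',z)=1\iff\theta(t,\mathbf y')+z\ge2^B.$$

Moreover, $\theta$ is monotone in $\mathbf y'$ and takes values in $[2^{B+1}]$. The induction hypothesis gives a tropical circuit for $w=2^{B+1}t+\theta(t,\mathbf y')$. Since $0\le\theta+z<2^{B+1}$, we obtain

$$\lfloor(w+z)/2^B\rfloor=2t+\varphi(t,\mathbf y',z).$$

*Arbitrary $b$.* Let $Z(t,\mathbf y)=2^bt+\varphi(t,\mathbf y)$. For $j<b$ and $u\in[2^{a+j}]$, let $\psi_j(u,\mathbf y)$ be $1$ if

$$Z(\lfloor u/2^j\rfloor,\mathbf y)\ge(2u+1)2^{b-j-1},$$

and $0$ otherwise. This function has a Boolean circuit of polynomial size and is monotone in $\mathbf y$ for each $u$. The case $b=1$ gives a tropical circuit for $2u+\psi_j(u,\mathbf y)$.

The numbers $u_j=\lfloor Z(t,\mathbf y)/2^{b-j}\rfloor$ satisfy $u_0=t$ and $\lfloor u_j/2^j\rfloor=t$. Hence $u_{j+1}=2u_j+\psi_j(u_j,\mathbf y)$, and composing the $b$ circuits computes $u_b=Z(t,\mathbf y)$.

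Each reduction makes polynomially many calls on instances of polynomial size. The recursion has depth $O(k)$, so the construction takes polynomial time for fixed $k$. ∎

**Proof of Theorem 5.** Apply Lemma 7 with $b=B$ and a dummy key, and set the key to $0$. ∎

## C Proofs for Section 5

**Lemma C.1.** *A program consisting of type-consistent rules and rules (3) and (4) is stable. Without rule (4), it is stable and transparent.*

*Proof.* Let $u$ be marked in an applicable semi-ground instance $r$ of such a rule. If $x_u=\infty$, then $f_r(x)=\infty$. Otherwise, $f_r(x)-x_u$ is one of the following:

- an affine function with nonnegative coefficients, for a type-consistent rule;
- $x_{u'}+\min(x_u,x_{u'})$, for rule (3) with operands $u$ and $u'$;
- the minimum of the three operands, for rule (4), where only the first operand is marked.

Each expression is monotone, also when operands coincide. An edge weight is a maximum of such expressions over a set of rules that grows with $x$. This gives (S1) and (S2). Except for rule (4), the value of an applicable rule depends only on its marked nodes. ∎

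**Proof of Lemma 8.** Build all integer constants from $-1$, $0$ and $1$ by doubling and addition. Choose $e$ such that the $n$-th circuit has at most $n^e$ gates for all $n\ge2$, and name the gates by $e$-tuples of objects.

Describe the circuit by the relations $\mathit{const}_c$, $\mathit{in}_R$, $\mathit{in}_S$, $\mathit{arg}$, $\mathit{sum}$, $\mathit{mix}$, $\mathit{cap}$ and $\mathit{out}$. Here $\mathit{arg}$ links each $\max$ gate to its operands, and $\mathit{const}_0$ also holds for input gates. These relations are computable in polynomial time from the order alone.

Datalog with negated input predicates defines all polynomial-time queries over structures with $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ [Dantsin et al., 2001]. Inequality and the complements of these three predicates are definable without negation from the transitive closure of $\mathit{next}$. Thus a plain Datalog program defines the description of the circuit.

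Add rules (2) and (3), and add rule (4) if $\mathrm{cap}$ gates occur. Once the description has been derived, $T$ acts on the $\mathit{val}$ nodes as the gate equations do. Its least fixpoint therefore gives the values of the gates. The program is stable by Lemma C.1.

The Datalog part converges polynomially. For an acyclic circuit, each further step fixes the value of at least one more gate until all are fixed, and one more step settles $\mathit{goal}$. ∎

**Proof of Theorem 9.** Statement 3 implies statement 2 by definition. Statement 2 implies statement 1 because $T$ is monotone and entailment for limit-linear programs is in coNP in data complexity [Kaminski et al., 2017].

Assume statement 1. A certificate of rejection can include the rejected input. Hence there are a polynomial $m=m(n)$, a polynomial-time validity test for numbers $z\in[2^m]$, and a polynomial-time map $z\mapsto d(z)$ such that the vectors $d(z)$ with $z$ valid are exactly the inputs on which $q_n$ is $0$.

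For each input position $i$, define a function on $[2^{m+n+1}]^2$ by

$$\varphi_i(z,y)=\begin{cases}z+1&\text{if }z<2^m\text{ and either }z\text{ is invalid or }y>d(z)_i,\\ z&\text{otherwise.}\end{cases}$$

It is monotone in $y$. It is also monotone in $z$, since $\varphi_i(z,y)\le z+1\le\varphi_i(z+1,y)$. By Theorem 5, we can construct a tropical circuit for $F(z,d)=\max_i\varphi_i(z,d_i)$ in polynomial time.

For $z<2^m$, we have $F(z,d)=z$ exactly when $z$ is valid and $d\le d(z)$. Let $z^*$ be the least $z\ge0$ with $F(z,d)=z$, so that $z^*\le2^m$. Since $q_n$ is monotone, $z^*<2^m$ exactly when $q_n(d)=0$.

Each gate at most doubles the largest magnitude computed so far. We can thus choose a constant $W$ with polynomially many bits that bounds all gate values for $0\le z\le2^m$ and all inputs $d$. Replace each $\min(a,b)$ by $\mathrm{cap}(W,a,b)+(-W)$. This preserves the circuit's values on those arguments.

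Finally, close the circuit by the equation $z=\max(0,F(z,d))$, and let the output be $z+1-2^m$. Evaluation at $z^*$ gives a solution of the gate equations. Conversely, every solution has $z\ge0$. If it has $z\ge j$ for some $0\le j<z^*$, then $z\ge F(j,d)=j+1$, because all gates are monotone. The least solution therefore has $z=z^*$, and Lemma 8 gives a stable program for $q$.

For the last claim of the theorem, apply this to non-3-colourability, which is monotone and coNP-complete. ∎

## D Proofs for Section 6

**Proof of Lemma 11.** Ordinary numeric atoms can match only facts of the program, so we discard all semi-ground instances containing other such atoms. The remaining instances depend only on $n$, and there are polynomially many of them. Let $N$ be the number of nodes. The contribution of the dataset to $T$ at an input node is a monotone function of the corresponding entry of $d$.

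Each $f_r$ is a monotone function of boundedly many node values. One application of $T$ thus consists of gates $f_r$ followed by binary maxima.

For the accelerated iteration, let $u$ be marked in $r$, and define

$$g_{r,u}(x)=\sup\{f_r(x[u:=\ell])-\ell\ :\ \ell\in\mathbb Z,\ \ell\le x_u\},$$

except that $g_{r,u}(x)=\infty$ if $x_u=\infty$ and $r$ is applicable. This too is a monotone function of boundedly many node values.

Suppose that $x_v>-\infty$, and give absent edges the weight $-\infty$. We claim that

$$\mu_x(u,v)=\max\{g_{r,u}(x): r\text{ has head node }v\text{ and marks }u\}.\tag{6}$$

If none of these rules is applicable, both sides are $-\infty$. Otherwise, the case $x_u=\infty$ follows from (S2). For finite $x_u$, choosing $\ell=x_u$ shows that the right-hand side is at least the left. Conversely, if $r$ is applicable to $x'=x[u:=\ell]\le x$, then (S1) gives

$$f_r(x')-\ell\le\mu_{x'}(u,v)\le\mu_x(u,v).$$

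We may use the right-hand side of (6) even if $x_v=-\infty$. Such a node has no outgoing edges, so closed walks are unaffected.

Let $M(u,v)$ be the greatest weight of a walk from $u$ to $v$ with between $1$ and $N$ edges. It is computed by polynomially many maxima and sums, where $-\infty+\infty=-\infty$. A node $v$ lies on a positive closed walk exactly when some $w$ satisfies

$$M(w,w)>0,\qquad M(v,w)>-\infty,\qquad M(w,v)>-\infty.$$

Indeed, a positive closed walk contains a positive simple cycle, and a positive cycle can be repeated. These tests are monotone, so $\mathrm{Acc}$ is computed by polynomially many monotone gates of bounded fan-in.

It remains to make the gates effective. Once we know which arguments are infinite, each $f_r$ and $g_{r,u}$ is constant or is the optimum of one of finitely many integer linear programs, with the finite arguments on the right-hand side. For a fixed matrix and objective, this optimum is computable in polynomial time. If finite, its magnitude is $O(1+K)$, where $K$ bounds the magnitudes on the right-hand side [Schrijver, 1986, Chapters 17 and 18].

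All finite values arising in $t$ steps therefore lie in an interval $[-Z,Z]$ with $\log Z$ polynomial in $n+t$. Clamp the finite results of every gate to this interval. This preserves monotonicity and changes no value on actual inputs. Finally, identify the chain $-\infty,-Z,\dots,Z,\infty$ with an initial segment of some $[2^B]$, reading the remaining numbers as $\infty$. A last gate tests the node $\mathit{goal}$ and returns $0$ or $1$. ∎

**Proof of Lemma 12.** Let

$$s(a,b)=\tfrac13\mathrm{mix}(a,b)=\min\Bigl(\frac{2a+b}3,\frac{a+2b}3\Bigr).$$

For odd $h$, put $y_{0,i}=a$ if $0\le i<h/2$ and $y_{0,i}=b$ if $h/2<i\le h$. Define $y_{l+1,i}=s(y_{l,i},y_{l,i+1})$ and $S_h(a,b)=y_{h,0}$. With $\eta=(8/9)^{h/2}$, we claim that

$$\min(a,b)\le S_h(a,b)\le\min(a,b)+\eta|a-b|.\tag{7}$$

The lower bound holds because $s\ge\min$. If $a\le b$, bound every $s(u,v)$ by $(2u+v)/3$. The total coefficient of $b$ is then

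$$\sum_{i>h/2}\binom hi\Bigl(\frac13\Bigr)^i\Bigl(\frac23\Bigr)^{h-i}\le2^h\Bigl(\frac29\Bigr)^{h/2}=\eta.$$

The case $b\le a$ is symmetric, which proves (7). Also, $S_h$ is monotone and satisfies $S_h(a+c,b+c)=S_h(a,b)+c$.

Let the given circuit have $L$ gates. Choose $V$ with polynomially many bits that bounds the magnitudes of its values on all inputs $d$, and replace each $\min$ by $S_h$. No value decreases. The error at a gate is at most twice the largest error of its operands, plus $2V\eta$. The final error is thus at most $2^{L+1}V\eta$, which is below $1$ for some odd $h=O(L+\log V)$. The new output is then at least $1$ exactly when $q_n(d)=1$.

To remove the divisions, give the inputs the number $0$ and number the other gates $1,\dots,L'$ topologically, with the output last. Let gate $j$ carry $3^j$ times its former value. Constants are scaled directly. An operand coming from gate $i$ is multiplied by $3^{j-i}$ if gate $j$ is $\max$ or $+$. If gate $j$ is $s$, the operand is multiplied by $3^{j-i-1}$ and $s$ is replaced by $\mathrm{mix}$. This is correct because all three operations are positively homogeneous. The multiplications are performed by repeated tripling, using additions. Finally, add $1-3^{L'}$ to the output. ∎

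**Proof of Theorem 10.** Lemma C.1 gives (d)⇒(c), and Lemma 4 gives (c)⇒(a). Lemma 11, with $t$ polynomial in $n$, gives (a)⇒(e) and (b)⇒(e).

Assume (e). Replacing each gate according to Theorem 5 yields tropical circuits for $q_n$, constructible in polynomial time. Lemma 12 turns them into acyclic circuits over $\max$, $+$ and $\mathrm{mix}$. The program supplied by Lemma 8 then witnesses both (b) and (d). ∎

**Proof of Theorem 14.** We use two published results. Let $m=\lfloor\frac18(n/\log n)^{2/3}\rfloor$.

- Tardos [1988] gives a polynomial-time computable graph parameter $\tau$ that is monotone under adding edges and lies between the clique number and the chromatic number.
- Pudlák [1997] shows that a monotone real circuit on $n$-vertex graphs that outputs $1$ on all $m$-cliques and $0$ on all complete $(m-1)$-partite graphs has $2^{\Omega((n/\log n)^{1/3})}$ gates.

Let the schema consist of one binary object predicate, read as an undirected graph $G$ by ignoring directions and loops. Let $q$ test whether $\tau(G)\ge m$. This query is monotone and computable in polynomial time, so Theorem 9 gives a limit-linear program for it.

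Suppose that a program expresses $q$ and that its naïve iteration, or its accelerated iteration if it is stable, converges in $t(n)$ steps on all datasets of size $n$. Lemma 11 and Theorem 5 give a tropical circuit for $q_n$ with $(n+t(n))^{O(1)}$ gates. This is a monotone real circuit that accepts all $m$-cliques and rejects all complete $(m-1)$-partite graphs. Hence $t(n)\ge2^{\Omega((n/\log n)^{1/3})}$. In particular (b) fails, and by Theorem 10 so do the other four conditions. ∎
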